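# Tight Bicriteria Bounds for Submodular Maximization with Disjoint Optimal Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their study of bicriteria submodular maximization, Feldman and Kuhnle observed that an instance can become easier when it has several disjoint optimal solutions. We ask how much easier it can become, under a cardinality constraint and in the value oracle model. Let $\ell$ be the promised number of pairwise disjoint optimal solutions, and let the budget be a fixed fraction $c\le 1/\ell$ of the ground set.

For monotone functions, we find the optimal trade-off between value and constraint violation for all $\ell$ and $c$. For $\ell\ge2$, it beats the trade-off of Feldman and Kuhnle exactly when $1/(\ell+1)<c<1/\ell$.

For general non-negative functions and every $\ell\ge2$, we prove that their algorithm for disjoint optimal solutions, stopped at the best permitted time, is optimal in the worst case over $c$. We also find the optimal trade-off for each $c\le(\ell-1)/\ell^2$ and for $c=1/\ell$.

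**Keywords:** submodular function, bicriteria optimization, cardinality constraint, disjoint optimal solutions, query lower bound

## 1 Introduction

Many selection tasks with diminishing returns are modeled as submodular maximization. Let $\mathcal N$ be a ground set of $n$ elements. A function $f\colon2^{\mathcal N}\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq\mathcal N$. It is *monotone* if adding elements never decreases its value.

We consider the maximization of a non-negative submodular function subject to $|S|\le B$. The optimal value is denoted by $\mathrm{opt}$, and $c=B/n$ is the *density* of the constraint. An *$(\alpha,\beta)$-bicriteria approximation algorithm* always returns a set $S$ of size at most $\beta B$, and guarantees $\mathbb E[f(S)]\ge\alpha\cdot\mathrm{opt}$. We call $\alpha$ the approximation ratio and $\beta$ the infeasibility ratio.

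Feldman and Kuhnle [6] studied such algorithms systematically. The number of optimal solutions plays a role in two of their results.

- **Monotone functions.** They found the optimal trade-off for every density. For $c\le1/2$, it is $(1-\varepsilon,(1-\varepsilon^c)/c)$. An earlier hardness result of Filmus, Schwartz and Smal [9], whose instances have $\lfloor1/c\rfloor$ disjoint optimal solutions, is not tight in this range unless $1/c$ is an integer. The tight instances of [6] have only one optimal solution. It was not clear whether hard instances must have so few.

- **General functions.** They showed that $\ell\ge2$ disjoint optimal solutions allow an approximation ratio of $\frac{\ell}{\ell-1}(e^{-\beta/\ell}-e^{-\beta})$. Their hardness result, which extends [11, 12], matches this ratio for $\ell=2$. They gave no matching bound for larger $\ell$.

We call an instance *$\ell$-fold* if it has $\ell$ pairwise disjoint optimal solutions. In this work, we study how far the above guarantees can be improved on $\ell$-fold instances. The algorithm knows $\ell$, but not the solutions. We assume $c\le1/\ell$, which is the range in which $\ell$ disjoint sets of size $B$ fit in the ground set.

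### 1.1 Our Results

Two functions describe our results. For $\ell\ge1$ and $\varepsilon\in(0,1)$, let $L$ be the affine function that agrees with $c\mapsto\varepsilon^c$ at $1/\ell$ and at $1/(\ell+1)$. Explicitly,
$$
L(c)\triangleq(1-\theta(c))\,\varepsilon^{1/\ell}+\theta(c)\,\varepsilon^{1/(\ell+1)},\qquad\text{where }\theta(c)\triangleq(\ell+1)(1-\ell c).
$$
For $\ell\ge2$, let $T_\ell\triangleq\frac{\ell\ln\ell}{\ell-1}$ and
$$
\nu_\ell(T)\triangleq\begin{cases}\frac{\ell}{\ell-1}\big(e^{-T/\ell}-e^{-T}\big)&\text{if }T\le T_\ell,\\[2pt] \ell^{-1/(\ell-1)}&\text{if }T\ge T_\ell.\end{cases}
$$
The second expression is the maximum of the first, which is attained at $T_\ell$.

| Objective | Density | Optimal $(\alpha,\beta)$ | Algorithm | Hardness |
|---|---|---|---|---|
| Monotone | $c\le\frac1{\ell+1}$ | $\big(1-\varepsilon,\frac{1-\varepsilon^c}{c}\big)$ | [6, 8] | Theorem 4.2 |
| Monotone | $\frac1{\ell+1}\le c\le\frac1\ell$ | $\big(1-\varepsilon,\frac{1-L(c)}{c}\big)$ | Theorem 4.1 | Theorem 4.2, using the instance of [9] |
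| General, $\ell\ge2$ | $c\le\frac{\ell-1}{\ell^2}$ or $c=\frac1\ell$ | $\big(\nu_\ell(T),\frac{1-e^{-cT}}{c}\big)$ | Theorem 5.1, following [6] | Theorem 5.2 |
| General, $\ell\ge2$ | worst case | $(\nu_\ell(\beta),\beta)$ | [6] | Corollary 5.3 |

*Table 1: Optimal trade-offs for $\ell$-fold instances, up to arbitrarily small additive errors in $\alpha$.*

**Results for Monotone Submodular Functions.** We determine the trade-off for all $\ell$, $c$ and $\varepsilon$. The case $\ell=1$ is the result of [6]. For $\ell\ge2$, the promise helps if and only if $1/(\ell+1)<c<1/\ell$. Thus, when $1/c>2$ is not an integer, the hardness of [6] can be proved with $\lfloor1/c\rfloor-1$ disjoint optimal solutions, and it is false with $\lfloor1/c\rfloor$ of them.

For example, let $c=2/5$. Two disjoint optimal solutions raise the best ratio for $\beta=1$ from about $0.7211$ to about $0.7249$. They also raise the fraction of the ground set that can be discarded at a loss of $\varepsilon$ from $\varepsilon^{2/5}$ to $\Theta(\varepsilon^{1/3})$. For $\ell=\lfloor1/c\rfloor$ and $\beta=1$, our ratio equals the hardness bound of [9], which that paper matched for coverage functions.

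The threshold $1/(\ell+1)$ has a simple source. Below it, our hard instance has the loss $z_0^{1/c-\ell}z_1\cdots z_\ell$. Here $z_j$ is the unselected fraction of the $j$-th optimal solution, and $z_0$ is the unselected fraction of the remaining elements. Submodularity requires the loss to be convex in $z_0$, which fails when $0<1/c-\ell<1$. Our main technical contribution is an algorithm that exploits this convexity on every instance.

**Results for General Submodular Functions.** For every $\ell\ge2$ and $\beta>0$, beating $\nu_\ell(\beta)$ by a constant requires exponentially many queries. For $\beta=1$, the optimal ratios for $\ell=2,3,4$ are about $0.477$, $0.523$ and $0.548$. No constant infeasibility ratio allows a ratio above $\ell^{-1/(\ell-1)}$.

Without the promise, the optimal ratio for $\beta=1$ was recently characterized in [5]. It lies between $2\sqrt3-3$ [1] and $0.4705$ [2] (see also [7]). These hardness results cannot apply to our setting, since they lie below $\nu_2(1)$.

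Our bounds for general functions are also tight at each density listed in Table 1. We leave open the exact trade-off at a fixed density in the range $(\ell-1)/\ell^2<c<1/\ell$.

## 2 Preliminaries

Algorithms may be randomized, and they access $f$ through a value oracle. We describe them using exact real arithmetic and sampling. The parameters $\ell,c,\varepsilon,\delta,\beta$ and $T$ are constants, $c$ is rational, and $o(1)$ terms vanish as $n$ grows.

We write $\mathbf 1_S$ for the characteristic vector of $S$, and $\mathbf 1$ for the all-ones vector. The coordinate-wise product and maximum are denoted by $\odot$ and $\vee$. Scalar functions are applied to vectors coordinate-wise.

### 2.1 The Multilinear Extension

For $\mathbf x\in[0,1]^{\mathcal N}$, let $R(\mathbf x)$ include each element $u$ independently with probability $x_u$. The multilinear extension of $f$ is $F(\mathbf x)\triangleq\mathbb E[f(R(\mathbf x))]$. Its partial derivatives are
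$$\partial_uF(\mathbf x)=\mathbb E[f(R(\mathbf x)\cup\{u\})-f(R(\mathbf x)\setminus\{u\})].$$
Hence, they have unbiased estimates of absolute value at most $\max_Sf(S)$. By submodularity, $\nabla F$ is non-increasing. Therefore, whenever $\mathbf x\le\mathbf x'$,
$$
\langle\nabla F(\mathbf x'),\mathbf x'-\mathbf x\rangle\le F(\mathbf x')-F(\mathbf x)\le\langle\nabla F(\mathbf x),\mathbf x'-\mathbf x\rangle. \tag{1}
$$
We use three more known facts.

**Lemma 2.1.** *Let $f$ be submodular, and let $\mathbf x\in[0,1]^{\mathcal N}$.*

- *(a) [13, Appendix A] If $\tau$ is uniform in $[0,1]$, then $F(\mathbf x)\ge\mathbb E[f(\{u\mid x_u\ge\tau\})]$.*
- *(b) [3, Lemma 2.2] If $f$ is non-negative, then $F(\mathbf x\vee\mathbf 1_S)\ge(1-\|\mathbf x\|_\infty)f(S)$ for every set $S$.*
- *(c) (Pipage Rounding [4]; see [6, Section 2.3]) One can sample in polynomial time a set $S$ with $|S|\le\lceil\|\mathbf x\|_1\rceil$ and $\mathbb E[f(S)]\ge F(\mathbf x)$.*

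### 2.2 Rules

Let $O_1,\dots,O_\ell$ be disjoint optimal solutions. Their average $\mathbf o\triangleq\frac1\ell\sum_j\mathbf 1_{O_j}$ belongs to
$$\mathcal Q\triangleq\{\mathbf q\in[0,1/\ell]^{\mathcal N}\mid\|\mathbf q\|_1\le B\}.$$
Our algorithms maintain a guess $\mathbf q\in\mathcal Q$ for $\mathbf o$. Every guess yields either a good solution or a direction leading towards $\mathbf o$.

**Definition 2.1.** An *$(\alpha,\beta)$-rule* assigns to every $\mathbf q\in\mathcal Q$ vectors $\mathbf x(\mathbf q)\in[0,1]^{\mathcal N}$ and $\mathbf g(\mathbf q)\in\mathbb R^{\mathcal N}$ such that $\|\mathbf x(\mathbf q)\|_1\le\beta B$ and
$$F(\mathbf x(\mathbf q))+\langle\mathbf g(\mathbf q),\mathbf o-\mathbf q\rangle\ge\alpha\cdot\mathrm{opt}.$$
The vector $\mathbf x(\mathbf q)$ must be computable in polynomial time. The vector $\mathbf g(\mathbf q)$ must be *estimable*: one can sample in polynomial time an unbiased estimate of it whose entries have absolute value at most $\ell\max_Sf(S)$.

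Inequalities of this form underlie the recent algorithms of [1, 2, 5]. They are turned into algorithms by online gradient ascent [14]. Appendix A gives the short proof.

**Lemma 2.2.** *An $(\alpha,\beta)$-rule with $\beta>0$ yields a polynomial time $(\alpha-o(1),\beta)$-bicriteria approximation algorithm.*

### 2.3 Templates

In our hard instances, the ground set is divided into public *classes*, and each class is divided into hidden *parts*. There are $d$ parts in total. Part $i$ holds a fraction $w_i$ of the ground set, where the weights $w_i$ are positive rationals summing to $1$.

A set is represented by the vector $\mathbf z\in[0,1]^d$ in which $z_i$ is the fraction of part $i$ that is *not* selected. Let $w(\mathbf z)\triangleq\sum_iw_iz_i$. Let $\bar{\mathbf z}$ be obtained by replacing each coordinate with the weighted average of its class, and note that $w(\bar{\mathbf z})=w(\mathbf z)$.

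**Definition 2.2.** A function $\Phi\colon[0,1]^d\to\mathbb R_{\ge0}$ is an *$(\ell,c)$-template* if it has the following properties.

- **(T1)** $\Phi$ is $C^1$ on the cube and $C^2$ on its interior, and all its second partial derivatives are non-positive.
- **(T2)** $\|\nabla\Phi(\mathbf z)-\nabla\Phi(\bar{\mathbf z})\|_2=O(\|\mathbf z-\bar{\mathbf z}\|_2)$, uniformly over the cube.
- **(T3)** For every $\mathbf z$, the ratio $\partial_i\Phi(\bar{\mathbf z})/w_i$ is the same for all parts $i$ of a class.
- **(T4)** $\Phi(\mathbf z)\le1$ whenever $w(\mathbf z)\ge1-c$. Moreover, there are disjoint sets of parts $A_1,\dots,A_\ell$, each of weight $c$, such that $\Phi(\mathbf 1-\mathbf 1_{A_j})=1$.

**Lemma 2.3.** *Let $\Phi$ be an $(\ell,c)$-template such that $\Phi(\bar{\mathbf z})\le\alpha$ whenever $w(\mathbf z)\ge1-\beta c$. For every $\delta>0$, no algorithm making $2^{o(n)}$ queries guarantees $(\alpha+\delta,\beta)$-bicriteria approximation on $\ell$-fold instances of density $c$. If $\Phi$ is non-increasing, this holds even for monotone objectives.*

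The smoothing behind this lemma is due to Vondrák [13]. The use of a first-order condition such as (T3) in place of a symmetry group is implicit in [6]. It is explicit in [5] for two parts per class. Appendix B proves the version above, which allows more parts and keeps the hidden solutions exactly optimal.

The next observation gives (T1) and (T2) for all our templates. A *class monomial* is a product $\prod_iz_i^{k_i}$ over at least two parts of one class, with real exponents $k_i\ge1$.

**Observation 2.4.** *Suppose $\Phi$ is an affine function minus a non-negative combination of terms. Suppose each term is a product of distinct coordinates, a class monomial, or a class monomial times a coordinate of another class. Then $\Phi$ obeys (T1) and (T2).*

*Proof.* Property (T1) holds because all exponents are at least $1$. Property (T2) holds for polynomials, and it is preserved under linear combinations and under multiplication of a $C^1$ function by a coordinate. It thus suffices to prove (T2) for a class monomial, whose degree we denote by $k\ge2$.

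Let $s$ be the average of its class, and let $\Delta=\|\mathbf z-\bar{\mathbf z}\|_2$. If $\Delta<s/2$, then the coordinates of the class stay in $[s/2,3s/2]$ on the segment from $\bar{\mathbf z}$ to $\mathbf z$. The second derivatives on this segment are then $O(s^{k-2})=O(1)$. Otherwise, these coordinates are at most $3\Delta$ in both vectors, so both gradients are $O(\Delta^{k-1})=O(\Delta)$. ∎

## 3 Warmup

In this section, we express the known analyses of Measured Continuous Greedy [8] and of its variant for disjoint optimal solutions [6, Section 5.4.1] in the form required by Definition 2.1.

**Lemma 3.1.** *For every $T>0$ and $\mathbf q\in\mathcal Q$, there is an estimable vector $\mathbf g$ such that*
$$
F(\mathbf 1-e^{-T\mathbf q})+\langle\mathbf g,\mathbf o-\mathbf q\rangle\ge
\begin{cases}(1-e^{-T})\cdot\mathrm{opt}&\text{if $f$ is monotone},\\[2pt]
\frac{\ell}{\ell-1}(e^{-T/\ell}-e^{-T})\cdot\mathrm{opt}&\text{if }\ell\ge2.\end{cases}
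$$
*Furthermore, $\|\mathbf 1-e^{-T\mathbf q}\|_1\le n(1-e^{-cT})$.*

*Proof.* Let $\mathbf x(t)=\mathbf 1-e^{-t\mathbf q}$ and $\mathbf h(t)=e^{-t\mathbf q}\odot\nabla F(\mathbf x(t))$. The chain rule gives $\frac{d}{dt}F(\mathbf x(t))=\langle\mathbf h(t),\mathbf q\rangle$. Hence,
$$
\frac{dF(\mathbf x(t))}{dt}+F(\mathbf x(t))+\langle\mathbf h(t),\mathbf o-\mathbf q\rangle
=F(\mathbf x(t))+\langle\mathbf h(t),\mathbf o\rangle
\ge\frac1\ell\sum_{j=1}^\ell F(\mathbf x(t)\vee\mathbf 1_{O_j}),
$$
where the inequality follows from (1).

If $f$ is monotone, the right hand side is at least $\mathrm{opt}$. In general, it is at least $e^{-t/\ell}\cdot\mathrm{opt}$ by Lemma 2.1(b), since $\|\mathbf q\|_\infty\le1/\ell$. Multiply by $e^{t-T}$, integrate over $[0,T]$, and use $F(\mathbf 0)\ge0$. This gives the claimed inequality with $\mathbf g=\int_0^Te^{t-T}\mathbf h(t)\,dt$.

To estimate $\mathbf g$, sample $t$ with density proportional to $e^{t-T}$, and estimate $(1-e^{-T})\mathbf h(t)$. The bound on the norm follows from Jensen's inequality, because the average coordinate of $\mathbf q$ is at most $c$. ∎

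## 4 Monotone Submodular Functions

Define
$$\rho_\ell(c,\varepsilon)\triangleq\frac{1-\max\{\varepsilon^c,L(c)\}}{c}.$$
Since $\varepsilon^c$ is strictly convex in $c$, we have $L(c)>\varepsilon^c$ exactly when $1/(\ell+1)<c<1/\ell$. This section proves the following matching pair of theorems.

**Theorem 4.1.** *For every $\ell\ge1$, $c\in(0,1/\ell]$ and $\varepsilon\in(0,1)$, there is a polynomial time $(1-\varepsilon-o(1),\rho_\ell(c,\varepsilon))$-bicriteria approximation algorithm for $\ell$-fold instances of density $c$ with a non-negative monotone submodular objective.*

**Theorem 4.2.** *For the same parameters and every $\delta>0$, no algorithm making $2^{o(n)}$ queries guarantees $(1-\varepsilon+\delta,\rho_\ell(c,\varepsilon))$-bicriteria approximation on these instances.*

Throughout the section, $a\triangleq\varepsilon^{1/\ell}$ and $b\triangleq\varepsilon^{1/(\ell+1)}$. Thus, $0<a<b<1$ and $L(c)=a+(b-a)\theta(c)$.

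### 4.1 Proof of Theorem 4.1

For $T=\ln\varepsilon^{-1}$, Lemma 3.1 provides the candidate solution $\mathbf 1-\varepsilon^{\mathbf q}$. We construct a second candidate with the same guarantee on its value. We then show that one of the two candidates is always small enough.

It is convenient to work with the loss $H(\mathbf y)\triangleq\mathrm{opt}-F(\mathbf 1-\mathbf y)$. This function is multilinear, and its gradient $\nabla H(\mathbf y)=\nabla F(\mathbf 1-\mathbf y)$ is non-decreasing in $\mathbf y$. For $\mathbf y\le\mathbf y'$, Inequality (1) becomes
$$
\langle\nabla H(\mathbf y),\mathbf y'-\mathbf y\rangle\le H(\mathbf y')-H(\mathbf y)\le\langle\nabla H(\mathbf y'),\mathbf y'-\mathbf y\rangle. \tag{2}
$$
The next lemma is the step that uses the disjointness of the optimal solutions.

**Lemma 4.3.** *For all $\mathbf y\in[0,1]^{\mathcal N}$ and $\mathbf s\in[a,1]^{\mathcal N}$,*
$$
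H(\mathbf s\odot\mathbf y)-\varepsilon H(\mathbf y)\le\sum_{u\in\mathcal N}y_u\Big[o_u(s_u^\ell-\varepsilon)\,\partial_uH(\mathbf y)-(1-\ell o_u)(1-s_u)\,\partial_uH(\mathbf s\odot\mathbf y)\Big].
$$

*Proof.* Let $Z=\mathcal N\setminus\bigcup_jO_j$, so that $\mathbf 1_Z=\mathbf 1-\ell\mathbf o$. We bound the loss at the point $\mathbf y'=(\mathbf s\vee\mathbf 1_Z)\odot\mathbf y$ from both sides. By (2),
$$
H(\mathbf y')\ge H(\mathbf s\odot\mathbf y)+\sum_u(1-\ell o_u)(1-s_u)y_u\,\partial_uH(\mathbf s\odot\mathbf y). \tag{3}
$$

For the upper bound, draw independent uniform thresholds $\tau_1,\dots,\tau_\ell\in[0,1]$, and let
$$W=Z\cup\bigcup_{j=1}^\ell\{u\in O_j\mid s_u\ge\tau_j\}.$$
The function $\mathbf v\mapsto-H(\mathbf v\odot\mathbf y)$ is multilinear and has a non-increasing gradient. Hence, once the coordinates outside $O_j$ are fixed, it is the multilinear extension of a submodular function on $O_j$. Applying Lemma 2.1(a) to $O_1,\dots,O_\ell$ in turn gives
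$$H(\mathbf y')\le\mathbb E[H(\mathbf 1_W\odot\mathbf y)].$$

Let $J$ be the index of the largest threshold. With probability $a^\ell=\varepsilon$ we have $\tau_J\le a$, and then $W=\mathcal N$. When $\tau_J>a$, we use the bound
$$
H(\mathbf 1_W\odot\mathbf y)\le H(\mathbf 1_{W\setminus O_J}\odot\mathbf y)+\sum_{u\in W\cap O_J}y_u\,\partial_uH(\mathbf y)\le\sum_{u\in W\cap O_J}y_u\,\partial_uH(\mathbf y).
$$
The first inequality follows from (2) and the monotonicity of $\nabla H$. The second holds because $f$ is monotone and $\mathbf 1-\mathbf 1_{W\setminus O_J}\odot\mathbf y\ge\mathbf 1_{O_J}$.

An element $u\in O_j$ is charged by this bound exactly when $J=j$ and $a<\tau_j\le s_u$. The probability of this event is
$$\int_a^{s_u}\tau^{\ell-1}\,d\tau=\frac{s_u^\ell-\varepsilon}{\ell}=o_u(s_u^\ell-\varepsilon).$$
Therefore,
$$H(\mathbf y')\le\varepsilon H(\mathbf y)+\sum_uo_u(s_u^\ell-\varepsilon)y_u\,\partial_uH(\mathbf y).$$
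Combining this with (3) proves the lemma. ∎

We now choose $\mathbf s$ so that the right hand side of Lemma 4.3 becomes a derivative of its left hand side when $\mathbf o$ is replaced with $\mathbf q$. For $q\in[0,1/\ell]$, let $\sigma(q)$ be the solution $s\in[a,1]$ of
$$
q\,s\,(s^\ell-\varepsilon)=\varepsilon\,(1-\ell q)(1-s). \tag{4}
$$
The left side minus the right side is strictly increasing on $[a,1]$. It is non-positive at $a$ and non-negative at $1$, so the solution exists and is unique. Substitution shows that $\sigma(1/\ell)=a$ and $\sigma(1/(\ell+1))=b$. Our second candidate is $\mathbf 1-\sigma(\mathbf q)$.

**Lemma 4.4.** *For every $\mathbf q\in\mathcal Q$, there is an estimable vector $\mathbf g$ such that*
$$F(\mathbf 1-\sigma(\mathbf q))+\langle\mathbf g,\mathbf o-\mathbf q\rangle\ge(1-\varepsilon)\cdot\mathrm{opt}.$$

*Proof.* Let $\mathbf s=\sigma(\mathbf q)$. By (4), we may define
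$$\mu_u\triangleq\frac{q_u(s_u^\ell-\varepsilon)}{\varepsilon}=\frac{(1-\ell q_u)(1-s_u)}{s_u}\ge0.$$
For $t\ge0$, let
$$\mathbf y(t)=e^{-t\boldsymbol\mu}\qquad\text{and}\qquad\Gamma(t)=H(\mathbf s\odot\mathbf y(t))-\varepsilon H(\mathbf y(t)).$$

Apply Lemma 4.3 with $\mathbf y=\mathbf y(t)$. Its right hand side is an affine function of $\mathbf o$, in which the coefficient of $o_u$ is
$$h_u(t)=y_u(t)\Big[(s_u^\ell-\varepsilon)\,\partial_uH(\mathbf y(t))+\ell(1-s_u)\,\partial_uH(\mathbf s\odot\mathbf y(t))\Big].$$
The value of this affine function at $\mathbf q$ is
$$\sum_u\mu_uy_u(t)\Big[\varepsilon\,\partial_uH(\mathbf y(t))-s_u\,\partial_uH(\mathbf s\odot\mathbf y(t))\Big]=\Gamma'(t),$$
where the equality is the chain rule. Thus, Lemma 4.3 states that
$$\Gamma(t)-\Gamma'(t)\le\langle\mathbf h(t),\mathbf o-\mathbf q\rangle.$$

Since $\Gamma$ is bounded, $\int_0^\infty e^{-t}(\Gamma(t)-\Gamma'(t))\,dt=\Gamma(0)$. Setting $\mathbf g=\int_0^\infty e^{-t}\mathbf h(t)\,dt$, we get
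$$H(\mathbf s)-\varepsilon H(\mathbf 1)\le\langle\mathbf g,\mathbf o-\mathbf q\rangle.$$
This implies the claimed inequality because $H(\mathbf 1)=\mathrm{opt}-f(\varnothing)\le\mathrm{opt}$.

To estimate $\mathbf g$, draw $t$ from the exponential distribution and estimate the derivatives in $\mathbf h(t)$. The entries of this estimate obey the required bound since $(s_u^\ell-\varepsilon)+\ell(1-s_u)\le\ell$. ∎

It remains to bound the sizes of the two candidates.

**Lemma 4.5.** *There is $\lambda\in[0,1]$, depending only on $\ell$ and $\varepsilon$, such that*
$$\lambda\,\sigma(q)+(1-\lambda)\,\varepsilon^q\ge L(q)\qquad\text{for every }q\in[0,1/\ell].$$

*Proof.* Write $\theta=\theta(q)\in[0,\ell+1]$. We find constants $\kappa_1\ge0$ and $\kappa_2>0$ such that
$$
\frac{\sigma(q)-a}{b-a}\ge\theta+\kappa_1\theta(1-\theta)
\qquad\text{and}\qquad
\frac{\varepsilon^q-a}{b-a}\ge\theta-\kappa_2\theta(1-\theta). \tag{5}
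$$
The lemma then follows with $\lambda=\kappa_2/(\kappa_1+\kappa_2)$.

We start with the second inequality. Since $\varepsilon^q=a(b/a)^\theta$, its left side equals $\theta\psi(\theta)$, where $\psi$ is a power series with positive coefficients and $\psi(1)=1$. By convexity, $\psi(\theta)\ge1+\psi'(1)(\theta-1)$. Hence, we may take $\kappa_2=\psi'(1)$.

For the first inequality, define on $[a,1]$
$$P(s)=\sum_{k=0}^{\ell-1}s^ka^{\ell-1-k}\qquad\text{and}\qquad\phi(s)=\frac{1-s}{s}\cdot\frac{\varepsilon}{P(s)}.$$
Since $s^\ell-\varepsilon=(s-a)P(s)$, Equation (4) reads
$$q\,(\sigma(q)-a)=(1-\ell q)\,\phi(\sigma(q)). \tag{6}$$
Taking $q=1/(\ell+1)$ gives $\phi(b)=b-a$. We need two more properties of $\phi$.

- *The function $\phi$ is convex.* For $s\ge a$, the terms of $P(s)$ are non-decreasing in $k$, so $sP'\ge\frac{\ell-1}{2}P$. Also, $sP''\le(\ell-1)P'$. Together these give $PP''\le2(P')^2$, which means that $1/P$ is convex. Thus, $\phi$ is a product of two non-negative, non-increasing convex functions.

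- *The value $r\triangleq-\phi'(b)$ is at least $1/\ell$.* Indeed,
$$r=(b-a)\Big[\frac1{b(1-b)}+\frac{P'(b)}{P(b)}\Big]\ge\frac{b-a}{b(1-b)}=\frac{1-b^{1/\ell}}{1-b}\ge\frac1\ell,$$
where we used $a=b^{1+1/\ell}$ and Bernoulli's inequality.

Let $\xi=(\sigma(q)-a)/(b-a)$. The tangent to $\phi$ at $b$ gives $\phi(\sigma(q))\ge(b-a)(1+r-r\xi)$. Plugging this into (6) and multiplying by $\ell(\ell+1)/(b-a)$ yields
$$(\ell+1-\theta)\,\xi\ge\ell\theta\,(1+r-r\xi).$$
Equivalently,
$$\xi\cdot[1-\kappa_1(1-\theta)]\ge\theta,\qquad\text{where }\kappa_1\triangleq\frac{\ell r-1}{\ell(1+r)}\in[0,1).$$
The bracket is positive, and $1/(1-x)\ge1+x$ for every $x<1$. Hence, $\xi\ge\theta+\kappa_1\theta(1-\theta)$, which completes the proof of (5). ∎

*Proof of Theorem 4.1.* Fix $\mathbf q\in\mathcal Q$. Since $L$ is affine and decreasing, Lemma 4.5 gives
$$\lambda\|\sigma(\mathbf q)\|_1+(1-\lambda)\|\varepsilon^{\mathbf q}\|_1\ge\sum_uL(q_u)\ge nL(c).$$
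Lemma 3.1 also gives $\|\varepsilon^{\mathbf q}\|_1\ge n\varepsilon^c$. Let $\mathbf x(\mathbf q)$ be whichever of $\mathbf 1-\sigma(\mathbf q)$ and $\mathbf 1-\varepsilon^{\mathbf q}$ has the smaller sum of coordinates. Then
$$\|\mathbf x(\mathbf q)\|_1\le n(1-\max\{\varepsilon^c,L(c)\})=\rho_\ell(c,\varepsilon)\cdot B.$$
Let $\mathbf g(\mathbf q)$ be the corresponding vector from Lemma 4.4 or from Lemma 3.1 with $T=\ln\varepsilon^{-1}$. This defines a $(1-\varepsilon,\rho_\ell(c,\varepsilon))$-rule, and the theorem follows from Lemma 2.2. ∎

### 4.2 Proof of Theorem 4.2 for $c\le1/(\ell+1)$

We use a single class. Parts $1,\dots,\ell$ have weight $c$ each, and part $0$ has weight $1-\ell c$. Let
$$\Phi(\mathbf z)\triangleq1-z_0^{1/c-\ell}\prod_{j=1}^\ell z_j.$$

**Lemma 4.6.** *The function $\Phi$ is a non-increasing $(\ell,c)$-template.*

*Proof.* Clearly, $\Phi$ is non-increasing and takes values in $[0,1]$. Since $1/c-\ell\ge1$, Observation 2.4 gives (T1) and (T2). When all coordinates equal $s$, we have $\partial_i\Phi/w_i=-s^{1/c-1}/c$ for every part $i$, including $i=0$. This proves (T3). Property (T4) holds with $A_j=\{j\}$. ∎

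If $w(\mathbf z)\ge1-c\rho_\ell(c,\varepsilon)=\varepsilon^c$, then $\Phi(\bar{\mathbf z})=1-w(\mathbf z)^{1/c}\le1-\varepsilon$. Lemma 2.3 now proves the theorem in this range.

### 4.3 Proof of Theorem 4.2 for $c>1/(\ell+1)$

Here we use the instance of [9], with its coefficients adjusted to $\varepsilon$. Let $\theta=\theta(c)\in[0,1)$. The first class has weight $1-\theta$ and $\ell$ equal parts, with coordinates $\mathbf y$. The second has weight $\theta$ and $\ell+1$ equal parts, with coordinates $\mathbf z$. It is omitted if $\theta=0$. Define
$$
\Phi(\mathbf y,\mathbf z)\triangleq1-\frac{p_1\prod_{j=1}^{\ell}y_j+p_2\prod_{j=1}^{\ell+1}z_j}{p_1+p_2},
\qquad\text{where }p_1=\frac{(1-\theta)a}{\ell},\quad p_2=\frac{\theta b}{\ell+1}.
$$

This function is non-increasing and takes values in $[0,1]$. Properties (T1) and (T2) follow from Observation 2.4, and (T3) holds by symmetry. For (T4), let $A_j$ consist of the $j$-th part of each class. Its weight is $\frac{1-\theta}{\ell}+\frac{\theta}{\ell+1}=c$, and selecting it makes $\Phi$ equal to $1$.

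Suppose that the class averages $y$ and $z$ obey $(1-\theta)y+\theta z\ge1-c\rho_\ell(c,\varepsilon)=L(c)$. Then
$$
\begin{aligned}
p_1y^\ell+p_2z^{\ell+1}
&\ge\varepsilon p_1\Big(1+\frac{\ell(y-a)}{a}\Big)+\varepsilon p_2\Big(1+\frac{(\ell+1)(z-b)}{b}\Big)\\
&=\varepsilon\big[p_1+p_2+(1-\theta)y+\theta z-L(c)\big]\ge\varepsilon(p_1+p_2),
\end{aligned}
$$
where the first inequality uses the tangents to $y^\ell$ at $a$ and to $z^{\ell+1}$ at $b$. Thus, Lemma 2.3 applies with $\alpha=1-\varepsilon$. This completes the proof of Theorem 4.2. ∎

## 5 General Submodular Functions

In this section, $f$ need not be monotone. We first record how the guarantee of [6] depends on the density.

**Theorem 5.1.** *For every $\ell\ge2$, $c\in(0,1/\ell]$ and $T>0$, there is a polynomial time $\big(\nu_\ell(T)-o(1),\frac{1-e^{-cT}}{c}\big)$-bicriteria approximation algorithm for $\ell$-fold instances of density $c$ with a non-negative submodular objective.*

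*Proof.* Apply Lemma 3.1 with $\min\{T,T_\ell\}$ in place of $T$, and then apply Lemma 2.2. ∎

The main result of the section is a matching inapproximability result.

**Theorem 5.2.** *Let $\ell\ge2$ and $T,\delta>0$, and suppose that $0<c\le(\ell-1)/\ell^2$ or $c=1/\ell$. No algorithm making $2^{o(n)}$ queries guarantees $\big(\nu_\ell(T)+\delta,\frac{1-e^{-cT}}{c}\big)$-bicriteria approximation on $\ell$-fold instances of density $c$ with a non-negative submodular objective.*

**Corollary 5.3.** *For every $\ell\ge2$ and $\beta,\delta>0$, no algorithm making $2^{o(n)}$ queries guarantees $(\nu_\ell(\beta)+\delta,\beta)$-bicriteria approximation on all $\ell$-fold instances with a non-negative submodular objective.*

*Proof.* Choose $T>\beta$ with $\nu_\ell(T)\le\nu_\ell(\beta)+\delta/2$. For a small enough rational $c$, we have $(1-e^{-cT})/c\ge\beta$. Now apply Theorem 5.2 with $\delta/2$. ∎

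### 5.1 Proof of Theorem 5.2

Our construction generalizes the instance of Oveis Gharan and Vondrák [11], as used in [6, 12]. That instance corresponds to $\ell=2$ and $c\to0$. Let
$$v\triangleq e^{-T/\ell}\qquad\text{and}\qquad\kappa\triangleq\min\Big\{1,\frac{v^{1-\ell}-1}{\ell-1}\Big\}.$$
Note that $\kappa>0$, and that $\kappa=1$ exactly when $T\ge T_\ell$. Let $\gamma\in(0,\ell\kappa c)$ be a small rational to be chosen later, and set
$$c'\triangleq\frac{c-\gamma/\ell}{1-\gamma}\in(0,c]\qquad\text{and}\qquad k\triangleq\frac{\ell-1}{\ell}\Big(\frac1{c'}-\ell\Big).$$
If $c\le(\ell-1)/\ell^2$, then $k\ge1$. If $c=1/\ell$, then $c'=1/\ell$ and $k=0$.

There are two classes.

- The first has $\ell$ parts of weight $\gamma/\ell$, with coordinates $y_1,\dots,y_\ell$.
- The second has $\ell$ parts of weight $(1-\gamma)c'$, with coordinates $z_1,\dots,z_\ell$. It also has a part of weight $(1-\gamma)(1-\ell c')$, with coordinate $z_0$.

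When $k=0$, the last part and the factor $z_0^k$ below are omitted. Define
$$
\Phi(\mathbf y,\mathbf z)\triangleq\frac1{\ell-1}\sum_{j=1}^\ell y_j\Big(1-\kappa\prod_{i\ne j}y_i-(1-\kappa)\,z_0^k\prod_{i\ne j}z_i\Big),
$$
where the products range over $\{1,\dots,\ell\}\setminus\{j\}$.

**Lemma 5.4.** *The function $\Phi$ is an $(\ell,c)$-template.*

*Proof.* Each expression in parentheses lies in $[0,1]$, so $\Phi$ is non-negative. Observation 2.4 gives (T1) and (T2).

For (T3), consider a point whose two classes have the constant values $y$ and $z$. The derivatives with respect to $y_1,\dots,y_\ell$ are equal by symmetry. For $i\ge1$,
$$\frac{\partial\Phi}{\partial z_i}=-(1-\kappa)\,y\,z^{k+\ell-2}.$$
If the part of $z_0$ is present, its derivative is this value times $\frac{\ell k}{\ell-1}=\frac{1-\ell c'}{c'}$. This factor is the ratio between the weights of the two parts, as required.

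For (T4), let $A_j$ consist of the parts of $y_j$ and $z_j$. Its weight is $\gamma/\ell+(1-\gamma)c'=c$. Selecting it makes the $j$-th summand $0$ and every other summand $1$. Hence, $\Phi(\mathbf 1-\mathbf 1_{A_j})=1$.

Now fix a point at which the selected weight is at most $c$. Since $\Phi$ is multilinear in $\mathbf y$, it suffices to bound it at the same $\mathbf z$ and at every $\mathbf y\in\{0,1\}^\ell$. If some $y_j$ is $0$, then at most $\ell-1$ summands are non-zero, and so $\Phi\le1$. Otherwise,
$$
\begin{aligned}
\Phi(\mathbf 1,\mathbf z)&=\frac{1-\kappa}{\ell-1}\sum_{j=1}^\ell\Big(1-z_0^k\prod_{i\ne j}z_i\Big)\\
&\le(1-\kappa)\Big[\Big(\frac1{c'}-\ell\Big)(1-z_0)+\sum_{i=1}^\ell(1-z_i)\Big]
\le\frac{(1-\kappa)\,c}{c-\gamma/\ell}\le1.
\end{aligned}
$$
The first inequality uses the union bound and Bernoulli's inequality. The second holds because the bracket is the selected weight of the second class divided by $(1-\gamma)c'=c-\gamma/\ell$. The last holds because $\gamma<\ell\kappa c$. ∎

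**Lemma 5.5.** *For a small enough $\gamma$, we have $\Phi\le\nu_\ell(T)+\delta/2$ at every point whose classes have constant values $y$ and $z$ obeying $\gamma y+(1-\gamma)z\ge e^{-cT}$.*

*Proof.* The assumption implies $z\ge e^{-cT}-\gamma$. Moreover, $k+\ell-1=\frac{\ell-1}{\ell c'}$ tends to $\frac{\ell-1}{\ell c}$ as $\gamma\to0$. Hence, $z^{k+\ell-1}\ge v^{\ell-1}-\delta/4$ once $\gamma$ is small enough. Since $\ell/(\ell-1)\le2$,
$$
\Phi=\frac{\ell}{\ell-1}\,y\big(1-\kappa y^{\ell-1}-(1-\kappa)z^{k+\ell-1}\big)\le\frac{\ell}{\ell-1}\,p(y)+\frac\delta2,
$$
where $p(y)\triangleq y-\kappa y^\ell-(1-\kappa)v^{\ell-1}y$ is concave.

If $T\le T_\ell$, the choice of $\kappa$ gives $p'(v)=1-(1+(\ell-1)\kappa)v^{\ell-1}=0$. Thus, $p(y)\le p(v)=v-v^\ell$. If $T\ge T_\ell$, then $p(y)=y-y^\ell$, whose maximum is $\frac{\ell-1}{\ell}\cdot\ell^{-1/(\ell-1)}$. In both cases, $\frac{\ell}{\ell-1}p(y)\le\nu_\ell(T)$. ∎

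Theorem 5.2 follows by applying Lemma 2.3 with $\beta=(1-e^{-cT})/c$, with $\alpha=\nu_\ell(T)+\delta/2$, and with $\delta/2$ in place of $\delta$. ∎

## Appendix A: Proof of Lemma 2.2

The algorithm is as follows.

> **Algorithm 1: Gradient Ascent with a Rule**
>
> 1. Let $m\gets\max\{f(S)\mid|S|\le1\}$. If $m=0$, return $\varnothing$.
> 2. Let $\mathbf q^{(1)}\gets\mathbf 0$ and $\eta\gets1/(\ell mn^4)$.
> 3. For $i=1$ to $n^6$: sample an estimate $\hat{\mathbf g}^{(i)}$ of $\mathbf g(\mathbf q^{(i)})$, and let $\mathbf q^{(i+1)}$ be the Euclidean projection of $\mathbf q^{(i)}+\eta\hat{\mathbf g}^{(i)}$ on $\mathcal Q$.
> 4. Pick $i\in\{1,\dots,n^6\}$ uniformly. Round $\frac{\lfloor\beta B\rfloor}{\beta B}\cdot\mathbf x(\mathbf q^{(i)})$ using Lemma 2.1(c), and return the result.

Singletons are feasible, so $m\le\mathrm{opt}$. Submodularity and non-negativity give $\max_Sf(S)\le nm$. This justifies the first line, and shows that $\|\hat{\mathbf g}^{(i)}\|_2^2\le\ell^2m^2n^3$.

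Since $\mathbf o\in\mathcal Q$, the projection does not increase the distance to $\mathbf o$. Therefore,
$$\|\mathbf q^{(i+1)}-\mathbf o\|_2^2\le\|\mathbf q^{(i)}-\mathbf o\|_2^2-2\eta\langle\hat{\mathbf g}^{(i)},\mathbf o-\mathbf q^{(i)}\rangle+\eta^2\ell^2m^2n^3.$$
Summing over all iterations yields
$$\sum_{i=1}^{n^6}\langle\hat{\mathbf g}^{(i)},\mathbf o-\mathbf q^{(i)}\rangle\le\frac{n}{2\eta}+\frac{\eta\,\ell^2m^2n^9}{2}=\ell mn^5.$$
Each estimate is unbiased conditioned on the past. By Definition 2.1, the random index $i$ thus obeys
$$\mathbb E[F(\mathbf x(\mathbf q^{(i)}))]\ge(\alpha-\ell/n)\cdot\mathrm{opt}.$$

The function $F$ is concave along non-negative directions, and $F(\mathbf 0)\ge0$. Hence, the scaling in the last line retains at least a $1-1/(\beta B)=1-o(1)$ fraction of the value. The rounding loses no value in expectation, and returns at most $\lfloor\beta B\rfloor$ elements. ∎

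## Appendix B: Proof of Lemma 2.3

We first modify $\Phi$ so that it depends only on $\bar{\mathbf z}$ whenever $\mathbf z$ is close to $\bar{\mathbf z}$. We then use the modified function to define random instances.

**Smoothing.** Let
$$G(\mathbf z)=\Phi(\bar{\mathbf z}),\qquad D=\Phi-G,\qquad\Delta=\|\mathbf z-\bar{\mathbf z}\|_2.$$
The map $\mathbf z\mapsto\bar{\mathbf z}$ is linear, has non-negative coefficients, and preserves the interior of the cube. Hence, $G$ obeys (T1), and it is non-increasing if $\Phi$ is.

By the chain rule and (T3), $\nabla G(\mathbf z)=\nabla\Phi(\bar{\mathbf z})$. Thus, (T2) gives $\|\nabla D\|_2=O(\Delta)$. Integrating along the segment from $\bar{\mathbf z}$, where $D$ vanishes, gives $|D|=O(\Delta^2)$.

Fix a $C^2$ function $\chi_0\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For a small constant $\eta\in(0,1)$, define
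$$\chi(\mathbf z)=\chi_0\big(\eta\ln(\Delta/\eta)\big),$$
with $\chi=0$ when $\Delta=0$. Then $\chi=1$ for $\Delta\ge\eta$, and $\chi=0$ for $\Delta\le\Delta_0\triangleq\eta e^{-1/\eta}$. The first and second partial derivatives of $\chi$ are $O(\eta/\Delta)$ and $O(\eta/\Delta^2)$, respectively, with constants independent of $\eta$.

In the interior of the cube, the function $\Psi=G+\chi D=(1-\chi)G+\chi\Phi$ obeys
$$
\begin{aligned}
\partial_i\Psi&=(1-\chi)\,\partial_iG+\chi\,\partial_i\Phi+D\,\partial_i\chi,\\
\partial_{ij}\Psi&=(1-\chi)\,\partial_{ij}G+\chi\,\partial_{ij}\Phi+\partial_i\chi\,\partial_jD+\partial_j\chi\,\partial_iD+D\,\partial_{ij}\chi.
\end{aligned}
$$
Every term containing a derivative of $\chi$ is $O(\eta)$. To absorb these terms, let
$$K(\mathbf z)=2-w(\mathbf z)-w(\mathbf z)^2\in[0,2].$$
This function obeys $\partial_iK\le-w_i$ and $\partial_{ij}K=-2w_iw_j$. For a large enough constant $C$ independent of $\eta$, the function
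$$\hat\Phi\triangleq\Psi+C\eta K$$
is therefore non-negative and obeys (T1). It is also non-increasing if $\Phi$ is. When $\Delta\le\Delta_0$, it equals $\hat G\triangleq G+C\eta K$, which depends only on $\bar{\mathbf z}$.

**The instances.** Take $n$ such that every $w_in$ is an integer. Fix the classes, and split each of them uniformly at random into its parts, where part $i$ has size $w_in$. Let $\mathbf z(S)$ be the vector representing a set $S$. Define $f(S)=\hat\Phi(\mathbf z(S))$ and $B=cn$.

Adding an element of part $i$ decreases $z_i$ by $1/(w_in)$, so its marginal value is an integral of $-\partial_i\hat\Phi$. Enlarging $S$ decreases $\mathbf z(S)$, and by (T1) this can only decrease $-\partial_i\hat\Phi$. Thus, $f$ is non-negative and submodular. It is monotone if $\Phi$ is non-increasing.

Every feasible set has $w(\mathbf z)=w(\bar{\mathbf z})\ge1-c$. By (T4), both $\Phi$ and $G$ are at most $1$ there, and hence so is $\Psi$. Among feasible sets, $K$ is maximized by those of size exactly $B$.

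Let $O_j$ be the union of the parts in $A_j$, and note that $|O_j|=B$. For a small enough $\eta$, the point $\mathbf z(O_j)$ has either $\Delta=0$ or $\Delta\ge\eta$. In both cases, $\Psi=\Phi=1$ at this point. Therefore, $O_1,\dots,O_\ell$ are disjoint optimal solutions, and $\mathrm{opt}\ge1$.

**Indistinguishability.** For a fixed set $S$, the vector $\bar{\mathbf z}(S)$ does not depend on the random parts, and it is the expectation of $\mathbf z(S)$. Hoeffding's inequality for sampling without replacement [10] gives
$$\Pr[\Delta>\Delta_0]\le2\sum_ie^{-2w_in\Delta_0^2/d}=e^{-\Omega(n)}.$$

Consider an algorithm with infeasibility ratio $\beta$ that makes at most $M=2^{o(n)}$ queries. Fix its random choices, and run it for at most $M$ queries against the oracle $S\mapsto\hat G(\mathbf z(S))$. The queried sets, and the output if there is one, do not depend on the parts. With probability at least $1-(M+1)e^{-\Omega(n)}=1-o(1)$, all these sets have $\Delta\le\Delta_0$.

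When this happens, the algorithm behaves identically on $f$. Its output $S$ has size at most $\beta B$, and so
$$f(S)=\hat G(\mathbf z(S))\le\alpha+2C\eta.$$
Since $f$ is bounded by a constant, the expected value of the output, over the parts and the random choices, is at most $\alpha+2C\eta+o(1)$. The same bound then holds for some fixed choice of the parts. As $\mathrm{opt}\ge1$, the approximation ratio is below $\alpha+\delta$ when $\eta$ is small and $n$ is large. ∎
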